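\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mc}{\mathcal}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\numberwithin{equation}{section}

\title{Sharp Dimension Thresholds for Unconstrained Feature Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The unconstrained feature models of neural collapse are known to be strict saddle functions without spurious local minima when the feature dimension $d$ is at least the number of classes $K$. We determine how far $d$ can be lowered. For the cross-entropy loss the threshold is $K-1$. Spurious local minima occur in every smaller dimension for suitable class sizes. For balanced classes they occur whenever $K/2+1\le d\le K-2$, and for every $d\ge2$ once $K$ is large. For the mean squared error loss, balanced classes have the strict saddle property in every dimension, while the threshold for arbitrary class sizes is exactly $K$.
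\end{abstract}

\section{Introduction}

Suppose that a training set has $K\ge2$ classes, that class $k$ has $n_k\ge1$ samples, and put $N=\sum_kn_k$. The classes are \emph{balanced} if all $n_k$ have a common value $n$. Let $W\in\R^{K\times d}$ and $b\in\R^K$ be the weight and bias of the last layer, and let $H\in\R^{d\times N}$ have the features $h_{k,j}$ of the samples as its columns. The cross-entropy loss and the squared error loss of an output $z\in\R^K$ with one-hot label $e_k$ are
\[
\ell^C(z,k)=\log\sum_{l=1}^Ke^{z_l}-z_k,\qquad \ell^M(z,k)=\frac12\|z-e_k\|^2 .
\]
The unconstrained feature model minimizes
\begin{equation}\label{model}
f(W,H,b)=\frac1N\sum_{k=1}^K\sum_{j=1}^{n_k}\ell(Wh_{k,j}+b,k)
+\frac{\lambda_W}2\|W\|_F^2+\frac{\lambda_H}2\|H\|_F^2+\frac{\lambda_b}2\|b\|^2
\end{equation}
with penalties $\lambda_W,\lambda_H,\lambda_b>0$. We write $f^C$ or $f^M$ according to the loss.

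Call a function \emph{benign} if its Hessian has a negative eigenvalue at every critical point that is not a global minimizer. A benign function is thus a strict saddle function with no \emph{spurious} (local but not global) minimizer. For balanced classes and $d>K$, Zhu et al.\ \cite{Zhu} proved that $f^C$ is benign, and Zhou et al.\ \cite{Zhou} proved the same for $f^M$. Gu and Shen \cite{GS} extended both results to $d=K$. The following three theorems deal with $d<K$ and locate the exact thresholds.

\begin{theorem}\label{thmCE}
The cross-entropy model has the following properties.
\begin{enumerate}
\item If $d\ge K-1$, then $f^C$ is benign for all class sizes and all penalties.
\item If $1\le d\le K-2$, then $f^C$ has a spurious local minimizer for some class sizes and penalties. For $d=K-2$, the ratio $\max_kn_k/\min_kn_k$ can be taken arbitrarily close to one.
\end{enumerate}
\end{theorem}

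\begin{theorem}\label{thmBal}
Let the classes be balanced, with any $n\ge1$, and put $\lambda=K\sqrt{n\lambda_W\lambda_H}$. Then $f^C$ has a spurious local minimizer in each of the following cases.
\begin{enumerate}
\item $K/2+1\le d\le K-2$, the penalty $\lambda_b$ is arbitrary, and $\lambda_0<\lambda<1$ for some $\lambda_0=\lambda_0(K,\lambda_b)<1$.
\item $d=K-2$, the number $K\ge100$ is even, the penalty $\lambda_b$ is arbitrary, and
\[
2Ke^{-\sqrt K}\le\lambda\le\frac K{K+148}.
\]
\item $d\ge2$, $K\ge K_0(d)$, $\lambda<\lambda_1(d,K)$ and $K\lambda_b\le\lambda/\log^2\lambda$, for suitable positive constants $K_0(d)$ and $\lambda_1(d,K)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thmMSE}
The mean squared error model has the following properties.
\begin{enumerate}
\item If the classes are balanced, then $f^M$ is benign for every $d\ge1$ and all penalties.
\item If $d\ge K$, then $f^M$ is benign for all class sizes and all penalties.
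\item If $1\le d\le K-1$, then $f^M$ has a spurious local minimizer for some class sizes and penalties.
\end{enumerate}
\end{theorem}

Consequently, the least $d_*\ge1$ such that \eqref{model} is benign for all $d\ge d_*$ and all penalties is as follows.
\begin{center}
\begin{tabular}{l|cc}
& balanced classes & arbitrary class sizes\\ \hline
cross-entropy & $K-1$ \ (for $K\ge6$) & $K-1$\\
mean squared error & $1$ & $K$
\end{tabular}
\end{center}
The two losses, which share the same landscape guarantee for $d\ge K$, therefore behave very differently below it. The restriction $\lambda<1$ in Theorem \ref{thmBal} is natural, since for $\lambda\ge1$ the origin is a global minimizer in every dimension (Lemma \ref{lemCrit}). The interval in case 2 exhausts $(0,1)$ as $K$ grows. For $K=1000$ it contains $[10^{-10},0.87]$, and throughout that range $d=999$ is benign while $d=998$ is not. We do not classify all pairs $(d,K)$ for balanced cross-entropy. Among the pairs with $d\le K-2$, we leave open $d=1$ and the range $2d-1\le K<K_0(d)$.

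Neural collapse was discovered in \cite{Papyan}, and unconstrained features were proposed as a model for it in \cite{Mixon,Fang}. The earlier work on small feature dimension that we know of concerns global optima. Zhou et al.\ \cite{Zhou} found the global minimizers of the balanced $f^M$ for every $d$, and Theorem \ref{thmMSE} shows that all its other critical points are strict saddles. Cross-entropy with unit-norm features and many classes is studied in \cite{Jiang,Alcala}. In particular, Alcala et al.\ \cite{Alcala} compare the losses of unions of mutually orthogonal regular simplices. We use configurations of this shape in cases 1 and 2 of Theorem \ref{thmBal}, where the main task is to prove local minimality in all of $(W,H,b)$. For a different problem, the logarithmic energy of $d+2$ points on a sphere, Dragnev and Musin \cite{DM} showed that pairs of orthogonal simplices are local minimizers. Global minimizers for unequal classes are analyzed in \cite{Thramp,HL}.

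The first part of Theorem \ref{thmCE} and the second part of Theorem \ref{thmMSE} need only a short rank count on top of the arguments of \cite{Zhu,Zhou,GS}. The first part of Theorem \ref{thmMSE} also uses the classical exchange of singular directions \cite{BH}. The second part of Theorem \ref{thmCE} and case 3 of Theorem \ref{thmBal} use the principle that vanishing regularization leads to margin maximization \cite{RZH}. Here the limit turns out to be the problem of packing equal balls with least second moment \cite{GrS}. We certify local minimality of a packing by infinitesimal rigidity and a positive stress, a method from \cite{RW,Connelly}. Everything that we need from these sources is proved below.

\section{Notation}

We write $[K]=\{1,\dots,K\}$. The symbols $I$, $\one$ and $e_i$ stand for the identity matrix, the all-ones vector and the standard basis vectors, with sizes given by the context. The $i$-th column and the $i$-th row of a matrix $W$ are $w_i$ and $w^i$, both regarded as column vectors. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. A \emph{rotation} is a map $(W,H,b)\mapsto(WO,O^\top H,b)$ with $O$ orthogonal. It preserves all the objectives considered here.

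It is convenient to keep one feature per class. Choose a reference size $n>0$ and put
\[
\pi_k=n_k/n,\qquad \lambda=N\sqrt{\lambda_W\lambda_H/n},\qquad \mu=N\lambda_b/n .
\]
For $H\in\R^{d\times K}$ define
\begin{equation}\label{reduced}
F(W,H,b)=\sum_{k=1}^K\pi_k\,\ell(Wh_k+b,k)+\frac\lambda2\sum_{k=1}^K\left(\|w^k\|^2+\pi_k\|h_k\|^2\right)+\frac\mu2\|b\|^2 ,
\end{equation}
again with a superscript $C$ or $M$. This function is coercive. All positive rational $\pi_k$ and all $\lambda,\mu>0$ can occur. For balanced classes we take $\pi_k=1$, so that $\lambda=K\sqrt{n\lambda_W\lambda_H}$ and $\mu=K\lambda_b$.

\begin{lemma}\label{lemRed}
If $F$ is benign, so is $f$. If $F$ has a spurious local minimizer, so does $f$.
\end{lemma}

\begin{proof}
Let $\mc S$ be the subspace on which the features agree within each class. Evaluating $(N/n)f$ at the classifier $\kappa W$ and the features $h_{k,j}=h_k/\kappa$, where $\kappa^4=n\lambda_H/\lambda_W$, gives $F(W,H,b)$. So $F$ is the restriction of $f$ to $\mc S$, up to scaling. Averaging the features in each class is a continuous projection onto $\mc S$, and by convexity it does not increase $f$. Hence local and global minimizers of the restriction are local and global minimizers of $f$, respectively. Finally, at a critical point of $f$, each $h_{k,j}$ is the unique minimizer of the strongly convex function $h\mapsto\ell(Wh+b,k)/N+\lambda_H\|h\|^2/2$. Thus all critical points lie in $\mc S$, and both claims follow.
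\end{proof}

\section{Proof of Theorem \ref{thmCE}}

We need one lemma for each part. The first concerns functions of the form
\begin{equation}\label{general}
g(WH,b)+\frac\lambda2\left(\|W\|_F^2+\|H\|_F^2\right),
\end{equation}
where $g(Z,b)$ is convex and $C^2$. The balanced $F$ has this form. So does $f$, for any class sizes, after rescaling $W$ and $H$ reciprocally and with $\sqrt{\lambda_W\lambda_H}$ in place of $\lambda$. The optimality certificate and the test direction below are those of \cite{Zhu}.

\begin{lemma}\label{lemCrit}
Let $(W,H,b)$ be a critical point of \eqref{general}, and put $G=-\nabla_Zg(WH,b)$ and $r=\rank(W)$. After a rotation, there are $z_1,\dots,z_r>0$ and orthonormal systems $(u_i)$ and $(v_i)$ such that $w_i=\sqrt{z_i}u_i$ and $h^i=\sqrt{z_i}v_i$ for $i\le r$, the other $w_i$ and $h^i$ vanish, and
\begin{equation}\label{Gdec}
G=\lambda\sum_{i=1}^ru_iv_i^\top+G_0,\qquad G_0v_i=0,\qquad G_0^\top u_i=0 .
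\end{equation}
Moreover:
\begin{enumerate}
\item If $\|G\|\le\lambda$, then the point is a global minimizer.
\item If the Hessian is positive semidefinite, and $r<d$ or $\rank(G)\le d$, then $\|G\|\le\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Criticality means $GH^\top=\lambda W$, $W^\top G=\lambda H$ and $\nabla_bg=0$. Hence $W^\top W=HH^\top$. Diagonalizing this matrix by a rotation gives the stated form of $W$ and $H$. Then $Gv_i=\lambda u_i$ and $G^\top u_i=\lambda v_i$, which is \eqref{Gdec}.

If $\|G\|\le\lambda$, then $\ip G{W'H'}\le\frac\lambda2(\|W'\|_F^2+\|H'\|_F^2)$ for all $(W',H')$, with equality at $(W,H)$. Together with $g(W'H',b')\ge g(WH,b)-\ip G{W'H'-WH}$, this proves the first claim.

The second claim is clear if $G_0=0$. Otherwise let $u,v$ be unit singular vectors of $G_0$ for the singular value $\|G_0\|$. For $i\in[d]$, the Hessian form in the direction $(ue_i^\top,e_iv^\top,0)$ equals
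\begin{equation}\label{test}
\nabla_Z^2g[\Delta_i,\Delta_i]+2\left(\lambda-\|G_0\|\right),\qquad \Delta_i=u(h^i)^\top+w_iv^\top .
\end{equation}
Since $\rank(G)=r+\rank(G_0)>r$, either hypothesis gives $r<d$. Then $\Delta_d=0$, so \eqref{test} yields $\|G_0\|\le\lambda$ and hence $\|G\|\le\lambda$.
\end{proof}

The second lemma turns packings into local minimizers. Let $2\le J\le K$. A \emph{packing} is a tuple $X=(x_1,\dots,x_J)$ in $\R^d$ with $\|x_k-x_l\|^2\ge2$ for $k\ne l$. For a tuple $\xi=(w^k,h_k)_{k\le J}$ of pairs of vectors in $\R^d$, put
\[
\gamma(\xi)=\frac12\min_{k\ne l}\ip{w^k-w^l}{h_k-h_l},\qquad
\mc E(\xi)=\frac12\sum_{k\le J}\left(\|w^k\|^2+\pi_k\|h_k\|^2\right),\qquad
\mc F=\{\gamma\ge1\}.
\]
A packing $X$ gives the point $\widehat X=(x_k,x_k)_{k\le J}\in\mc F$. Conversely, if $\xi\in\mc F$, then the midpoints $x_k=(w^k+h_k)/2$ form a packing. Writing $\mc E_0$ for $\mc E$ with all weights equal to one, we have
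\begin{equation}\label{mid}
\mc E_0(\xi)=\sum_{k\le J}\|x_k\|^2+\frac14\sum_{k\le J}\|w^k-h_k\|^2 .
\end{equation}

\begin{lemma}\label{lemPack}
Fix $\pi_1,\dots,\pi_J\ge1$. Suppose that there are a bounded open set $\mc U$ and packings $X^0,X^1$ such that $\widehat X^0\in\mc U$ and
\begin{equation}\label{trap}
\mc E>\mc E(\widehat X^0)\ \text{ on }\mc F\cap\partial\mc U,\qquad
\mc E>\mc E(\widehat X^1)\ \text{ on }\mc F\cap\overline{\mc U}.
\end{equation}
Then, for all sufficiently small $\lambda$, the function $F^C$ has a spurious local minimizer whenever $\mu,\pi_{J+1},\dots,\pi_K\in(0,\lambda/\log^2\lambda]$.
\end{lemma}

\begin{proof}
Put $T=-\log\lambda$, and associate with $(W,H,b)$ the tuple $\xi=T^{-1/2}(w^k,h_k)_{k\le J}$. For a pair $k,l$ attaining $\gamma(\xi)$, the margins $\ip{w^k-w^l}{h_k}+b_k-b_l$ and $\ip{w^l-w^k}{h_l}+b_l-b_k$ have sum $2T\gamma(\xi)$. One of them is at most $T\gamma(\xi)$, so
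\[
F^C(W,H,b)\ge\log\left(1+e^{-T\gamma(\xi)}\right)+\lambda T\,\mc E(\xi).
\]
By compactness, there is $\delta\in(0,1)$ such that both inequalities in \eqref{trap} hold with a gap of at least $\delta$ when $\mc F$ is enlarged to $\{\gamma\ge1-\delta\}$. Also $\log(1+e^{-(1-\delta)T})/(\lambda T)\to\infty$ as $\lambda\to0$. For small $\lambda$ we conclude that
\begin{equation}\label{lower}
\frac{F^C}{\lambda T}\ge\mc E(\widehat X^0)+\delta\ \text{ if }\xi\in\partial\mc U,\qquad
\frac{F^C}{\lambda T}\ge\mc E(\widehat X^1)+\delta\ \text{ if }\xi\in\overline{\mc U}.
\end{equation}

Given a packing $X$, define a test point by
\[
w^k=h_k=\sqrt T x_k,\quad b_k=-\tfrac T2\|x_k\|^2\quad(k\le J),\qquad
w^k=h_k=0,\quad b_k=-T\quad(k>J).
\]
A class $k\le J$ has margin $T\|x_k-x_l\|^2/2\ge T$ over any other class $l\le J$, and margin at least $T$ over any $l>J$. Its loss is therefore at most $K\lambda$. The other classes have loss $O(T)$, and $\|b\|^2=O(T^2)$. Thus the test point has value $\lambda T\,\mc E(\widehat X)+O(\lambda)$, uniformly in the permitted $\mu$ and $\pi_k$.

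The function $F^C$ attains its minimum on the closed set $\{\xi\in\overline{\mc U}\}$. By \eqref{lower} and the test point of $X^0$, this happens in the open set $\{\xi\in\mc U\}$, hence at a local minimizer. By \eqref{lower} again, the test point of $X^1$ has a smaller value.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmCE}]
For cross-entropy the columns of $G$ sum to zero, so $\rank(G)\le K-1$, as observed in \cite{GS}. Part 1 now follows from Lemma \ref{lemCrit}.

For part 2 take $J=d+2$. We first study the minimizers of $\mc E_0$ on $\mc F$. Any packing $X$ of $J$ points has a unit affine dependence, that is, a unit vector $v\perp\one$ with $\sum_kv_kx_k=0$. Write $\|x_k-x_l\|^2=2+2a_{kl}$ with $a_{kl}\ge0$ for $k\ne l$. The identity $\sum_{k,l}v_kv_l\|x_k-x_l\|^2=0$ gives $\sum_{k\ne l}v_kv_la_{kl}=1$. Let $P$ be the orthogonal projection onto $\one^\perp$ in $\R^J$. Then
\[
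v_kv_l\le\frac14(v_k+v_l)^2\le\frac14\|P(e_k+e_l)\|^2=\frac d{2J},
\]
and therefore
\begin{equation}\label{moment}
\sum_k\|x_k\|^2\ge\frac1{2J}\sum_{k\ne l}\|x_k-x_l\|^2=J-1+\frac1J\sum_{k\ne l}a_{kl}\ge d+1+\frac2d .
\end{equation}
Equality holds for the following bipyramid $X^1$. The points $x_1,\dots,x_d$ form a regular simplex of edge $\sqrt2$ centered at the origin of $e_d^\perp$, so $\|x_k\|^2=1-1/d$ for $k\le d$. The last two points are $\pm\sqrt{1+1/d}\,e_d$.

By \eqref{mid}, the minimizers of $\mc E_0$ on $\mc F$ form the compact set $\mc M$ of all $\widehat X$ with equality in \eqref{moment}. For such $X$ we have $\sum_kx_k=0$, and every unit affine dependence lies on one of the finitely many lines $\R P(e_k+e_l)$, $k\ne l$. So the affine dependences of $X$ form exactly one of these lines. This splits $\mc M$ into finitely many disjoint compact sets, one for each line. Let $\mc M_1$ be the set belonging to $\R P(e_{d+1}+e_{d+2})$. It consists of the $\widehat X\in\mc M$ with $\sum_{k\le d}x_k=0$.

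The set $\mc M_0=\mc M\setminus\mc M_1$ is compact. It contains $\widehat X^0$, where $X^0$ is $X^1$ with the labels $1$ and $d+1$ exchanged. On $\mc M_0$,
\[
\sum_{k\le d}\|x_k\|^2=\frac1{2d}\sum_{k,l\le d}\|x_k-x_l\|^2+\frac1d\Big\|\sum_{k\le d}x_k\Big\|^2>d-1 .
\]
Choose a bounded open set $\mc U\supset\mc M_0$ such that $\overline{\mc U}$ misses $\mc M_1$ and $\sum_{k\le d}\|h_k\|^2>d-1$ on $\overline{\mc U}$.

Now put $\pi_1=\dots=\pi_d=1+\varepsilon$ and $\pi_{d+1}=\pi_{d+2}=1$, so that $\mc E=\mc E_0+\frac\varepsilon2\sum_{k\le d}\|h_k\|^2$. The compact set $\mc F\cap\partial\mc U$ misses $\mc M$, so the first inequality in \eqref{trap} holds for all small $\varepsilon>0$. On $\mc F\cap\overline{\mc U}$ we have
\[
\mc E>\mc E_0(\widehat X^1)+\frac\varepsilon2(d-1)=\mc E(\widehat X^1),
\]
which is the second inequality. Take $\varepsilon$ and $\pi_{J+1},\dots,\pi_K$ rational, and apply Lemmas \ref{lemPack} and \ref{lemRed}. If $d=K-2$, then $J=K$ and the ratio of class sizes is $1+\varepsilon$.
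\end{proof}

\section{Proof of Theorem \ref{thmBal}}

In this section $F=F^C$ and all $\pi_k=1$. We first give a test for local minimality, and then prove one proposition for each case of the theorem.

Split $[K]$ into $m=K-d$ consecutive blocks $\mc I_1,\dots,\mc I_m$ of sizes $p_i\ge2$. Let the columns of $U_i\in\R^{p_i\times(p_i-1)}$ be an orthonormal basis of $\one^\perp$. For $t\in(0,\infty)^m$ and $c\in\R^m$, define the \emph{block point}
\[
W=H^\top=\diag\left(\sqrt{t_1}U_1,\dots,\sqrt{t_m}U_m\right),\qquad b_k=c_i\quad(k\in\mc I_i).
\]
Then $Z=WH$ is block diagonal with blocks $t_i(I-\one\one^\top/p_i)$. For $k\in\mc I_j$ the number $D_j=\sum_le^{Z_{lk}+b_l}$ depends only on $j$, and the softmax matrix $S$ has entries $S_{lk}=e^{Z_{lk}+b_l}/D_j$. Its off-diagonal entries on $\mc I_i\times\mc I_j$ all equal
\begin{equation}\label{sij}
s_{ij}=\frac{e^{c_i}}{D_j}\quad(i\ne j),\qquad s_{jj}=\frac{e^{c_j-t_j/p_j}}{D_j},
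\end{equation}
and its diagonal entries on $\mc I_j$ equal $s_{jj}e^{t_j}$.

\begin{lemma}\label{lemHess}
A block point is a critical point of $F$ if
\begin{equation}\label{stat}
s_{jj}(e^{t_j}-1)=1-\lambda\quad(j\in[m]),\qquad S\one-\one+\mu b=0 .
\end{equation}
It is a local minimizer if, in addition, the following quadratic form in $(\alpha,\beta,\eta,\zeta)\in\R^m\times\R^m\times\R\times\R$ is positive definite for every $j\in[m]$:
\begin{equation}\label{qj}
\begin{split}
q_j={}&t_j\sum_ip_i\left[s_{ij}(\alpha_i+\eta)^2+s_{ji}(\beta_i+\zeta)^2\right]
+t_js_{jj}(1-e^{-t_j})(\alpha_j+\beta_j+\eta+\zeta)^2\\
&+\lambda\sum_ip_i(\alpha_i-\beta_i)^2+2\sum_{i,l}p_ip_ls_{il}\alpha_i\beta_l .
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{stat}, $S=(1-\lambda)I+\bar S$, where $\bar S$ equals $s_{ij}$ on all of $\mc I_i\times\mc I_j$. Since $\bar SW=\bar S^\top W=0$, the three gradients $(S-I)H^\top+\lambda W$, $W^\top(S-I)+\lambda H$ and $S\one-\one+\mu b$ vanish.

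Consider a direction $(A,B^\top,a)$ with $A,B\in\R^{K\times d}$. Put
\[
E=AW^\top+WB^\top+a\one^\top+\one\psi^\top,
\]
where $\psi$ is chosen so that $\sum_lS_{lk}E_{lk}=0$ for each $k$. The Hessian of $\ell^C$ is the variance under the softmax distribution. Hence the Hessian form of $F$ in this direction is
\begin{equation}\label{hess}
\mc H=\sum_{l,k}S_{lk}E_{lk}^2+\lambda\|A-B\|_F^2+2\trace(A^\top\bar SB)+\mu\|a\|^2 .
\end{equation}
Let $E^{ij}$ be the block of $E$ on $\mc I_i\times\mc I_j$. The first term of \eqref{hess} equals
\[
\sum_{i,j}s_{ij}\|E^{ij}\|_F^2+(1-\lambda)\sum_j\|\diag E^{jj}\|^2 .
\]
Decompose each block orthogonally as
\[
E^{ij}=X^{ij}+\one\phi_{ij}^\top+\chi_{ij}\one^\top+\kappa_{ij}\one\one^\top,
\]
where $X^{ij}$ has zero row and column sums and the vectors $\phi_{ij},\chi_{ij}$ have zero sum.

Let $u_r$ be the $r$-th column of $\diag(U_1,\dots,U_m)$. It is supported on one block, with index $j=j(r)$, and we identify it with its restriction to that block. Let $\alpha_i^r$ and $\beta_i^r$ be the means over $\mc I_i$ of the $r$-th columns of $A$ and $B$. Put $\eta^r=\ip\psi{u_r}/\sqrt{t_j}$ and $\zeta^r=\ip a{u_r}/\sqrt{t_j}$. The columns of $W$ have mean zero on every block, so averaging $Eu_r$ and $E^\top u_r$ over $\mc I_i$ gives
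\[
\ip{\phi_{ij}}{u_r}=\sqrt{t_j}(\alpha_i^r+\eta^r),\qquad
\ip{\chi_{ji}}{u_r}=\sqrt{t_j}(\beta_i^r+\zeta^r).
\]
Thus the components $\phi$ and $\chi$ contribute exactly the first term of \eqref{qj}, summed over $r$.

Next, $\phi_{jj}+\chi_{jj}$ is the projection of $\diag E^{jj}-\diag X^{jj}$ onto $\one^\perp$, so its norm is at most $\|\diag E^{jj}\|+\|X^{jj}\|_F$. By \eqref{stat} we have $(s_{jj}^{-1}+(1-\lambda)^{-1})^{-1}=s_{jj}(1-e^{-t_j})$. The Cauchy--Schwarz inequality therefore gives
\[
s_{jj}\|X^{jj}\|_F^2+(1-\lambda)\|\diag E^{jj}\|^2\ge s_{jj}(1-e^{-t_j})\|\phi_{jj}+\chi_{jj}\|^2,
\]
which supplies the second term of \eqref{qj}. The third term, summed over $r$, is at most $\lambda\|A-B\|_F^2$. The fourth sums to $2\trace(A^\top\bar SB)$. We obtain
\[
\mc H\ge\sum_{r=1}^dq_{j(r)}(\alpha^r,\beta^r,\eta^r,\zeta^r)\ge0 .
\]

Suppose that $\mc H=0$. Then all $\alpha^r$ and $\beta^r$ vanish. Hence $A=W\Omega$ for some $\Omega$, and the trace term in \eqref{hess} is zero. It follows that $A=B$, $a=0$ and $E=0$. Multiplying $E=0$ by $\one^\top$ gives $\psi=0$. So $W(\Omega+\Omega^\top)W^\top=0$, and $\Omega$ is skew-symmetric. The kernel of the Hessian is therefore tangent to the rotation orbit of the block point. Consequently, the point is a strict local minimizer on the affine space normal to this orbit. Every nearby point can be rotated into that space without increasing its distance from the block point, by choosing a rotation that minimizes the distance. Hence the block point is a local minimizer.
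\end{proof}

\begin{proposition}\label{propNear}
Fix $\mu>0$ and block sizes $p_i\ge2$, and put $\tau=K(1-\lambda)$. For all sufficiently small $\tau>0$ there is a block point satisfying \eqref{stat} with
\begin{equation}\label{value}
F=K\log K-\frac{d\tau^2}{2K}+\frac{\tau^3}{6K}\Big(K-3m+2\sum_i\frac1{p_i}\Big)+O(\tau^4).
\end{equation}
It is a local minimizer under any one of the following conditions:
\[
\text{\rm(a)}\ \max_ip_i<2\min_ip_i;\qquad
\text{\rm(b)}\ m=2\text{ and }\max_ip_i<3\min_ip_i;\qquad
\text{\rm(c)}\ \max_ip_i\le4 .
\]
\end{proposition}

\begin{proof}
\emph{Existence and value.} The value of $F$ at a block point is
\[
\sum_k\ell^C(Ze_k+b,k)+\lambda\sum_i(p_i-1)t_i+\frac\mu2\|b\|^2 .
\]
This is a smooth convex function of $(t,c)\in\R^{2m}$, and its critical point equations are \eqref{stat}. For $\lambda=1$ the origin is a critical point with positive definite Hessian. The implicit function theorem gives a locally unique solution with $t,c=O(\tau)$. By uniqueness, blocks of equal size have equal $(t_i,c_i)$.

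Summing the bias equations gives $\one^\top b=0$. Since $Z$ has zero row and column sums, we get $S_{lk}=(1+Z_{lk}+b_l)/K+O(\tau^2)$ and $S\one-\one=b+O(\tau^2)$. Hence $b=O(\tau^2)$ and $D_j=K+O(\tau^2)$. The first equation in \eqref{stat} becomes $e^{-t_j/p_j}(e^{t_j}-1)=\tau+O(\tau^3)$, so
\begin{equation}\label{texp}
t_j=\tau+\Big(\frac1{p_j}-\frac12\Big)\tau^2+O(\tau^3)>0 .
\end{equation}
For $z\perp\one$ we have
\[
\ell^C(z,k)=\log K-z_k+\frac1{2K}\sum_lz_l^2+\frac1{6K}\sum_lz_l^3+O(\|z\|^4).
\]
As $Z\one=0$, the bias changes the total only by $O(\tau^4)$. Thus
\[
F=K\log K+\sum_i\frac{p_i-1}{2K}\left[(t_i-\tau)^2-\tau^2\right]
+\sum_i\frac{(p_i-1)(p_i-2)}{6Kp_i}\,t_i^3+O(\tau^4),
\]
which gives \eqref{value}.

\emph{Conditions (a) and (b).} In \eqref{qj} make the invertible linear substitution
\[
\alpha=\sigma+\tau(\omega\one+\xi),\quad \beta=\sigma+\tau(\omega\one-\xi),\quad
\eta=\sqrt\tau\eta',\quad\zeta=\sqrt\tau\zeta',
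\]
where $\omega\in\R$, $\sigma,\xi\in\R^m$ and $\sum_ip_i\sigma_i=0$. We have $Ks_{il}=1+O(\tau^2)$ for $i\ne l$ and $Ks_{ii}=1-\tau/p_i+O(\tau^2)$. Up to $o(\tau^2)$, the first three terms of $Kq_j$ are
\[
2t_j\sum_ip_i\sigma_i^2+\tau^2\left(K\eta'^2+K\zeta'^2-2\sigma_j^2\right),\qquad
4\tau^2\sigma_j^2,\qquad 4K\tau^2\sum_ip_i\xi_i^2 .
\]
Put $\rho_i=e^{c_i}/D_i$. By \eqref{sij}, the fourth term is
\begin{align*}
&2K\Big(\sum_ip_ie^{c_i}\alpha_i\Big)\Big(\sum_i\frac{p_i\beta_i}{D_i}\Big)
-2K\sum_ip_i^2\rho_i(1-e^{-t_i/p_i})\alpha_i\beta_i\\
&\qquad=2\tau^2\Big[K^2\omega^2-\Big(\sum_ip_i\xi_i\Big)^2\Big]-2\sum_ip_it_i\sigma_i^2+\tau^2\sum_i\sigma_i^2+o(\tau^2).
\end{align*}
Adding these and using \eqref{texp}, we find that $Kq_j/\tau^2$ converges, coefficient by coefficient, to
\begin{equation}\label{limit}
K(\eta'^2+\zeta'^2)+2K^2\omega^2+\Big[4K\sum_ip_i\xi_i^2-2\Big(\sum_ip_i\xi_i\Big)^2\Big]+Q_j(\sigma),
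\end{equation}
where
\[
Q_j(\sigma)=2\sigma_j^2+\sum_i\Big(\frac{2p_i}{p_j}-1\Big)\sigma_i^2 .
\]
The bracket in \eqref{limit} is positive definite by the Cauchy--Schwarz inequality. Under (a), so is $Q_j$. Under (b), $\sigma$ is a multiple of $(p_2,-p_1)$, and $Q_1(p_2,-p_1)=(3p_2-p_1)(p_1+p_2)>0$. The same argument applies to $Q_2$. In both cases Lemma \ref{lemHess} applies for small $\tau$.

\emph{Condition (c).} The form $Q_j$ is positive definite unless $p_j=4$ and $\mc T=\{i:p_i=2\}$ is nonempty, so assume that we are in this case. The form $q_j$ is invariant under permutations of $\mc T$. It is therefore the direct sum of its restrictions to two subspaces.

On the first subspace, $\alpha$ and $\beta$ are constant on $\mc T$, and so is $\sigma$. If $Q_j(\sigma)=0$, then $\sigma$ vanishes off $\mc T$, and $\sum_ip_i\sigma_i=0$ forces $\sigma=0$. So \eqref{limit} is positive definite on this subspace.

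On the second subspace, $\eta=\zeta=0$, and $\alpha,\beta$ are supported on $\mc T$ and have zero sum. There,
\[
q_j\ge2\sum_{i\in\mc T}\left[t_js_{ij}\alpha_i^2+t_js_{ji}\beta_i^2-4\rho_i(1-e^{-t_i/2})\alpha_i\beta_i\right].
\]
Since $s_{ij}s_{ji}=\rho_i\rho_j$, it suffices to show for $i\in\mc T$ that
\begin{equation}\label{two}
\rho_i>\rho_j\qquad\text{and}\qquad t_j\rho_j>2\rho_i(1-e^{-t_i/2}).
\end{equation}
Put $\delta_l=(1-1/p_l)/(2K)$ and $\bar\delta=\sum_lp_l\delta_l/K$. Then $D_l=K(1+\delta_l\tau^2)+O(\tau^3)$, and the row sums of $S$ on $\mc I_l$ equal $1+c_l+(\delta_l-\bar\delta)\tau^2+O(\tau^3)$. The bias equation gives $(1+\mu)c_l=(\bar\delta-\delta_l)\tau^2+O(\tau^3)$. Hence
\[
\log\frac{\rho_i}{\rho_j}=\frac{2+\mu}{1+\mu}(\delta_j-\delta_i)\tau^2+O(\tau^3)>0 .
\]
Moreover, \eqref{stat} and \eqref{texp} give
\begin{align*}
\frac{1-\lambda}{t_j\rho_j}&=\frac{e^{3t_j/4}-e^{-t_j/4}}{t_j}=1+\frac\tau4+\frac{\tau^2}{96}+O(\tau^3),\\
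\frac{1-\lambda}{2\rho_i(1-e^{-t_i/2})}&=\frac{1+e^{t_i/2}}2=1+\frac\tau4+\frac{\tau^2}{16}+O(\tau^3).
\end{align*}
This proves \eqref{two}, and Lemma \ref{lemHess} applies again.
\end{proof}

For two blocks of equal size, no expansion is needed.

\begin{proposition}\label{propWide}
Let $K=2p\ge100$, $d=K-2$, $\mu>0$ and $2Ke^{-\sqrt K}\le\lambda\le K/(K+148)$. Then a block point with sizes $(p,p)$ is a spurious local minimizer of $F$.
\end{proposition}

\begin{proof}
Take $b=0$ and $t_1=t_2=t$, and put $\theta=e^{-t/p}$. Both denominators equal $D=\theta(e^t-1)+p(1+\theta)$. The matrix $S$ is symmetric, so $S\one=\one$. Thus \eqref{stat} reduces to $\lambda=p(1+\theta)/D$, that is,
\[
\frac{1-\lambda}\lambda=\frac{e^t-1}{p(1+e^{t/p})}.
\]
The right side is less than $148/K$ at $t=5$ and greater than $e^{\sqrt K}/(2K)$ at $t=\sqrt K$. The left side lies between these numbers. So there is a solution $t\in[5,\sqrt K]$.

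By symmetry it suffices to check $q_1$. This form is invariant under exchanging $(\alpha,\eta)$ and $(\beta,\zeta)$, so we may treat the subspaces $(\beta,\zeta)=\pm(\alpha,\eta)$ separately. For the minus sign,
\[
\frac{Dq_1}{2p}\ge t\left[\theta(\alpha_1+\eta)^2+(\alpha_2+\eta)^2\right]+p(1+\theta)\|\alpha\|^2,
\]
which is positive definite. For the plus sign, put $\theta'=\theta\,(1+2(1-e^{-t})/p)$. Then
\[
\frac{Dq_1}{2p}=t\left[\theta'(\alpha_1+\eta)^2+(\alpha_2+\eta)^2\right]
+\frac p2\left[(1+\theta)(\alpha_1+\alpha_2)^2-(1-\theta)(\alpha_1-\alpha_2)^2\right].
\]
The minimum of the first bracket over $\eta$ is $\theta'(\alpha_1-\alpha_2)^2/(1+\theta')$. Since $1+2(1-e^{-5})/p\ge e^{1/p}$, we have $\theta'\ge e^{-(t-1)/p}$. Using $t^2\le2p$, we get
\[
\frac{2\theta'}{1+\theta'}\ge1-\tanh\frac{t-1}{2p}\ge1-\frac t{2p}+\frac1{2p}
>1-\frac t{2p}+\frac{t^2}{6p^2}\ge\frac{p(1-\theta)}t .
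\]
So $q_1$ is positive definite, and the point is a local minimizer by Lemma \ref{lemHess}.

To see that it is not global, put $z=t(1-1/p)\ge4.9$. Consider any block point with $b=0$ and all diagonal entries of $Z$ equal to $z$. Its value is $\sum_ip_i\log D_i-(1-\lambda)Kz$, where
\[
D_i=e^z+K-1-z+\varphi(p_i),\qquad \varphi(r)=(r-1)\left(e^{-z/(r-1)}-1\right)+z .
\]
For $x\ge0$ we have $x^2/2-x^3/6\le e^{-x}-1+x\le\min\{x,x^2/2\}$. As $z/(p-1)=t/p\le1/5$, this gives
\[
2\varphi(2)+(K-2)\varphi(K-2)\le2z+\frac{49}{97}z^2<\frac{14}{15}z^2\le K\varphi(p).
\]
By concavity of the logarithm, the sizes $(2,K-2)$ give a strictly smaller value than $(p,p)$.
\end{proof}

For the third case we construct a packing. Identify $\R^d$ with $\mathbb E=\one^\perp\subset\R^{d+1}$ and put $\Lambda=\mathbb E\cap\mathbb Z^{d+1}$. Every finite subset of $\Lambda$ is a packing. The vectors $e_i-e_j$ with $i\ne j$ are called \emph{roots}. Two lattice points are \emph{neighbors}, and form an \emph{edge}, if they differ by a root.

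A field $u:\mc P\to\mathbb E$ on a finite set $\mc P\subset\Lambda$ is \emph{trivial} if $u(x)=\Omega x+a$ with $\Omega$ skew-symmetric. The set $\mc P$ is \emph{rigid} if every field satisfying
\begin{equation}\label{flex}
\ip{u(x)-u(y)}{x-y}=0\quad\text{for all edges }\{x,y\}\subset\mc P
\end{equation}
is trivial. A \emph{stress} assigns a weight $\omega_{xy}$ to each edge of $\mc P$, and its \emph{resultant} is the field $x\mapsto\sum_y\omega_{xy}(x-y)$. Taking resultants is adjoint to the linear map in \eqref{flex}. Hence resultants are orthogonal to all trivial fields, and on a rigid set every field orthogonal to the trivial fields is a resultant.

\begin{proposition}\label{propLattice}
Let $d\ge2$. For all sufficiently large $K$ there is a rigid set $\mc P\subset\Lambda$ of $K$ points with sum zero that carries a strictly positive stress with resultant $x\mapsto x$, and that does not minimize $\sum_{x\in\mc P}\|x\|^2$ among $K$-point subsets of $\Lambda$.
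\end{proposition}

\begin{proof}
\emph{A rigid core.} We claim that $\mc D=\{e_i+e_j-2e_1:i,j\in[d+1]\}$ is rigid. Let $u$ satisfy \eqref{flex} on $\mc D$, and write $u^{ij}$ for its value at $e_i+e_j-2e_1$. Adding the equations of two collinear edges gives $\ip{u^{ii}-u^{jj}}{e_i-e_j}=0$. So the affine field that agrees with $u$ at the $d+1$ corners is trivial. After subtracting it, we have $u^{ii}=0$, and \eqref{flex} gives $u^{ij}_i=u^{ij}_j$. For distinct $i,j,k$, equation \eqref{flex} also shows that any two of the numbers
\[
u^{ij}_k-u^{ij}_i,\qquad u^{ik}_j-u^{ik}_i,\qquad u^{jk}_i-u^{jk}_j
\]
have sum zero. Hence all three vanish. Thus $u^{ij}\in\mathbb E$ has equal coordinates and is zero, which proves the claim.

Two translates of $\mc D$ that differ by a root share $d+1$ affinely independent points, and the roots generate $\Lambda$. So some finite union $\mc C$ of translates is rigid and contains $\Lambda\cap\{-1,0,1\}^{d+1}$.

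\emph{Vacancies.} Fix $v\in\Lambda$ that is longer than every point of $\mc C$ and whose coordinates differ pairwise by at least $4$. For $2\le r\le(d+1)!+1$ put
\[
\mc V_r=\left\{v,2v,\dots,(r-1)v,-\tbinom r2v\right\}.
\]
This set has $r$ points with sum zero, and no two of them have a common neighbor. Call $\mc B\subset\Lambda$ a \emph{ball} of radius $R$ if it is invariant under coordinate permutations, has largest norm $R$, and contains all lattice points of norm less than $R$.

We claim that $\mc B\setminus\mc V_r$ is rigid for every ball $\mc B\supset\mc C$. Given a solution of \eqref{flex}, we may assume that $u=0$ on $\mc C$. We show that $u(x)=0$ by induction on $\|x\|$. If $x\notin\mc C$, then $\max_ix_i-\min_ix_i\ge3$. Form a graph on $[d+1]$ by joining $i$ and $j$ when $x_i-x_j\ge2$. Every index is joined to a maximizing or a minimizing index, and all maximizing indices are joined to all minimizing ones. So the graph is connected. Each joined pair gives a neighbor $x-e_i+e_j\in\mc B$ of smaller norm. At most one of these neighbors lies in $\mc V_r$. If one does, then the graph is complete, and it stays connected without that pair because $d\ge2$. In either case, \eqref{flex} and the induction hypothesis make $u(x)$ orthogonal to a spanning set of roots. So $u(x)=0$.

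\emph{The stress.} Each permutation orbit has at most $(d+1)!$ points. Adding orbits in order of norm, we find a ball $\mc B$ with $r=|\mc B|-K\in[2,(d+1)!+1]$. Its radius $R$ tends to infinity with $K$. Fix a ball $\mc B_0$, independent of $K$, that contains $\mc C$, all the sets $\mc V_r$ and all their neighbors. For large $K$ we have $\mc B\supset\mc B_0$. Then $\mc P=\mc B\setminus\mc V_r$ is rigid and has $K$ points with sum zero. Replacing a point of norm $R$ by $v$ lowers $\sum\|x\|^2$.

Let $a$ be a root. A line parallel to $a$ that meets $\mc B$ does so in the points with $\ip xa=-L,-L+2,\dots,L$, for some integer $L\ge0$. Give each edge $\{x,x+a\}$ of $\mc B$ on this line the positive weight
\[
\frac{(L+1)^2-(\ip xa+1)^2}{4(d+1)} .
\]
This expression vanishes for the two missing edges just beyond the ends. So the line contributes $\ip xa\,a/(d+1)$ to the resultant at each of its points. The total resultant at $x$ is
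\[
\frac1{d+1}\sum_{i<j}(x_i-x_j)(e_i-e_j)=x .
\]
For lines meeting $\mc B_0$ we have $L=\sqrt2R+O(1)$. So the edges of $\mc B_0$ have weight $\omega_*+O(R)$, where $\omega_*=R^2/(2d+2)$.

Now delete $\mc V_r$. For each deleted point $y$, the resultant at its neighbor $y+a$ loses $\omega_*a+O(R)$. To compensate, add $\omega_*/(d-1)$ to the weight of every edge between two neighbors of $y$. For $a=e_i-e_j$, the $2(d-1)$ such edges at $y+a$ have difference vectors $e_i-e_k$ and $e_k-e_j$, where $k\ne i,j$. These sum to $(d-1)a$.

We now have a positive stress on $\mc P$ with resultant $x+\epsilon(x)$, where $\epsilon$ is supported on $\mc B_0\setminus\mc V_r$ and has size $O(R)$. The field $x\mapsto x$ is orthogonal to the trivial fields on $\mc P$ because $\mc P$ has sum zero. Hence so is $\epsilon$. The set $\mc B_0\setminus\mc V_r$ is one of finitely many fixed rigid sets, so $\epsilon$ is the resultant of a stress of size $O(R)$ on its edges. These edges have weights of order $R^2$. Subtracting that stress therefore keeps all weights positive for large $K$.
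\end{proof}

\begin{proof}[Proof of Theorem \ref{thmBal}]
By Lemma \ref{lemRed} it suffices to consider $F$.

In case 1 we have $m=K-d\ge2$ and $K\ge2m+2$. Put $q=\lfloor(K-2)/m\rfloor\ge2$. If $m=2$, take the block sizes $(q,q+2)$ or $(q,q+3)$, according to the parity of $K$. They satisfy condition (b) of Proposition \ref{propNear}. If $m\ge3$, then $0\le K-mq-2\le m-1\le2(m-2)$. So we can take $p_1=q$, $p_2=q+2$ and all other sizes in $\{q,q+1,q+2\}$. These satisfy (c) if $q=2$ and (a) if $q\ge3$. In all cases Proposition \ref{propNear} gives a local minimizer for $\lambda$ close to $1$. Moving one class from a largest block to a smallest one strictly lowers $\sum_i1/p_i$. By \eqref{value}, the local minimizer is spurious for $\lambda$ close to $1$.

Case 2 is Proposition \ref{propWide}.

In case 3, let $X^0$ enumerate the set $\mc P$ of Proposition \ref{propLattice}, let $\omega$ be its stress, and let $X^1$ be a packing of $K$ points with smaller $\sum_k\|x_k\|^2$. Let $\mc O$ be the orbit of $X^0$ under the orthogonal group. We claim that every packing $X\notin\mc O$ close to $\mc O$ has a strictly larger $\sum_k\|x_k\|^2$ than $X^0$.

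Centering $X$ strictly lowers this sum unless $X$ is already centered. So we may assume that $\sum_kx_k=0$. After an orthogonal transformation, $X^0$ is a point of $\mc O$ nearest to $X$. Then the field $u=X-X^0$ is orthogonal to all trivial fields. Write $|u|^2=\sum_k\|u_k\|^2$, and put $a_{kl}=\ip{u_k-u_l}{x_k^0-x_l^0}$ for each edge. The packing condition gives $2a_{kl}\ge-\|u_k-u_l\|^2$, so $a_{kl}\ge|a_{kl}|-O(|u|^2)$. Rigidity and positivity of $\omega$ give $\sum\omega_{kl}|a_{kl}|\ge\kappa|u|$ for some $\kappa>0$. Therefore
\[
\sum_k\|x_k\|^2-\sum_k\|x_k^0\|^2\ge2\sum_k\ip{x_k^0}{u_k}=2\sum_{\text{edges}}\omega_{kl}a_{kl}\ge2\kappa|u|-O(|u|^2),
\]
which proves the claim.

By the claim and \eqref{mid}, condition \eqref{trap} holds with $J=K$ for a small neighborhood $\mc U$ of $\{\widehat X:X\in\mc O\}$. Lemma \ref{lemPack} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thmMSE}}

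We begin with the critical points that Lemma \ref{lemCrit} does not cover.

\begin{proposition}\label{propFull}
Let all $\pi_k=1$ and $d\le K-1$. Suppose that $(W,H,b)$ is a critical point of $F^M$ with $\rank(W)=d$ and positive semidefinite Hessian. Then $\lambda<1$, $b=\one/(K+\mu)$, and
\begin{equation}\label{mseval}
F^M(W,H,b)=F^M\Big(0,0,\frac{\one}{K+\mu}\Big)-\frac d2(1-\lambda)^2 .
\end{equation}
\end{proposition}

\begin{proof}
Put $\widetilde Y=I-b\one^\top$. In the notation of Lemma \ref{lemCrit} we have $G=\widetilde Y-WH$, so
\[
\widetilde Y=\sum_{i=1}^d(z_i+\lambda)u_iv_i^\top+G_0 .
\]
If $G_0\ne0$, the first term of \eqref{test} is $\|\Delta_i\|_F^2=2z_i$. Hence $z_i+\lambda\ge\|G_0\|$ for all $i$, and the numbers $z_i+\lambda$ are the $d$ largest singular values of $\widetilde Y$. Since $\widetilde Y$ acts as the identity on $\one^\perp$ and $d\le K-1$, they are all at least $1$.

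On the other hand, the bias equation $G\one=\mu b$ gives $\mu\ip{u_i}b=\lambda\ip{v_i}\one$. Thus
\[
z_i+\lambda=u_i^\top\widetilde Yv_i=\ip{u_i}{v_i}-\frac\lambda\mu\ip{v_i}\one^2\le1 .
\]
Equality must hold, so $z_i=1-\lambda>0$ and $u_i=v_i\perp\one$. Then $WH\one=0$, and the bias equation reads $\one-Kb=\mu b$. Finally,
\[
F^M(W,H,b)-F^M(0,0,b)=\sum_{i=1}^d\Big(\frac{z_i^2}2-z_i+\lambda z_i\Big)=-\frac d2(1-\lambda)^2 .\qedhere
\]
\end{proof}

With one very large class, a feature direction can be used either to fit the small classes or to relieve the penalized bias. The next proposition shows that the two uses can be separated by a barrier.

\begin{proposition}\label{propImb}
Let $1\le d\le K-1$ and $0<\lambda<1$. There is $\nu>\lambda$ such that, for all sufficiently large $s$, the function $F^M$ with $\pi_1=s^2$, $\pi_2=\dots=\pi_K=1$ and $\mu=\nu s$ has a spurious local minimizer.
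\end{proposition}

\begin{proof}
Let $W'$ be $W$ without its first row, and let $H'$ be $H$ without its first column. Substitute $h_1=x/s$ and $b=e_1+y/s$. As $s\to\infty$, the function $F^M-\nu s/2$ of $(W,H',x,y)$ converges uniformly on compact sets to
\begin{align*}
\Phi_\nu={}&\frac12\|Wx+y\|^2+\nu y_1+\frac12\|H'^\top w^1+\one\|^2+\frac12\|W'H'-I\|_F^2\\
&+\frac\lambda2\left(\|x\|^2+\|W\|_F^2+\|H'\|_F^2\right).
\end{align*}
For $\nu=\lambda$, completing squares shows that, up to an additive constant,
\begin{align*}
\Phi_\lambda={}&\frac12\|W'H'-(1-\lambda)I\|_F^2+\frac\lambda2\|W'-H'^\top\|_F^2+\frac12\|H'^\top w^1+\one\|^2\\
&+\frac\lambda2\|x-w^1\|^2+\frac12\|Wx+y+\lambda e_1\|^2 .
\end{align*}
The first term is minimal exactly when $W'H'$ is $1-\lambda$ times an orthogonal projection of rank $d$. This holds together with the vanishing of the other four terms if and only if
\[
W'=H'^\top=\sqrt{1-\lambda}\,U,\qquad U^\top U=I,\qquad W'w^1=-\one,\qquad x=w^1,\qquad y=-Wx-\lambda e_1
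\]
for some $U\in\R^{(K-1)\times d}$. These equations have a solution, since we may take the first column of $U$ parallel to $\one$. Their solution set is bounded, since they force $\|w^1\|^2=(K-1)/(1-\lambda)$. So the minimizers of $\Phi_\lambda$ form a nonempty compact set.

Let $\mc U$ be an open ball containing this set. By continuity we can fix $\nu>\lambda$ with
\[
\min_{\partial\mc U}\Phi_\nu>\min_{\overline{\mc U}}\Phi_\nu .
\]
For $W'=0$, $H'=0$, $x=w^1$ and $y=-Wx$ we have $\Phi_\nu=(\lambda-\nu)\|x\|^2+K-1$, which is unbounded below. Hence $\Phi_\nu$ is less than $\min_{\overline{\mc U}}\Phi_\nu$ at some point. Both strict inequalities persist for $F^M-\nu s/2$ when $s$ is large. A minimizer of $F^M$ on $\overline{\mc U}$ is then a spurious local minimizer.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmMSE}]
Part 2 follows from Lemma \ref{lemCrit}, because $\rank(G)\le K$. Part 3 follows from Proposition \ref{propImb} with an integer $s$, together with Lemma \ref{lemRed}.

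For part 1 we may assume that $d\le K-1$ and work with $F^M$. Consider a critical point with positive semidefinite Hessian. If $\rank(W)<d$, it is a global minimizer by Lemma \ref{lemCrit}. Otherwise Proposition \ref{propFull} shows that $\lambda<1$ and that its value is \eqref{mseval}.

In the latter case let $(W^\star,H^\star,b^\star)$ be a global minimizer, and put $G^\star=I-b^\star\one^\top-W^\star H^\star$. Suppose that $\rank(W^\star)<d$. Then $\|G^\star\|\le\lambda<1$ by Lemma \ref{lemCrit}. But $W^\star H^\star$ has rank at most $K-2$, so it annihilates some nonzero $v\perp\one$, and $G^\star v=v$. This is a contradiction. Hence $\rank(W^\star)=d$, and by Proposition \ref{propFull} the global minimum also equals \eqref{mseval}. The given critical point is therefore a global minimizer.
\end{proof}

\end{document}
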